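# The Optimal Cost of Quantum and Classical Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting turns a learner with advantage $\gamma$ over random guessing into one with error $\epsilon$. Suppose that the weak learner costs $W$ per call and that its hypotheses form a class of VC dimension $d\le W$. AdaBoost then costs $\tilde O(W/\gamma^2+d/(\epsilon\gamma^4))$, and the best known quantum booster costs $\tilde O(W/(\sqrt\epsilon\gamma^4))$. We give a quantum booster of cost
$$\tilde O\!\left(\frac{W}{\gamma^2}+\frac{d}{\sqrt\epsilon\,\gamma^3}\right).$$
It queries each weak hypothesis through its own oracle and needs no quantum random access memory beyond the input. For $W=\tilde\Omega(1/\gamma^2)$ and $d$ at least logarithmic, we prove that this cost is optimal among black-box quantum boosters and that the cost of AdaBoost is optimal among classical ones, both up to logarithmic factors.

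## 1 Introduction

Boosting is a general method for building an accurate classifier out of inaccurate ones [Sch90, Fre95, FS97]. Up to logarithmic factors, we know how many calls to the weak learner it needs [Fre95] and how many training examples it needs [LR22]. Its running time also includes the work between calls, when the booster evaluates earlier hypotheses to find the examples that are still difficult. This work can dominate the total, and quantum boosting algorithms aim to reduce it.

**The boosting framework.** The training set consists of $m$ independent points $x_i$ from an unknown distribution on a domain $X$, with labels $y_i=f(x_i)\in\{\pm1\}$. In each round:

1. The booster chooses a distribution $D$ on the training set.
2. It passes examples from $D$, classical or quantum, to the weak learner.
3. It receives a hypothesis $h:X\to\{\pm1\}$, which it can evaluate at unit cost.

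The goal is a classifier with error at most $\epsilon$ on a fresh point. A *black-box booster* must achieve this with probability at least $2/3$ for every weak learner of the following kind.

**Assumption 1.**

(i) A call consumes $W$ examples and is charged $W$ units of cost.

(ii) All returned hypotheses lie in a class $\mathcal H$ of VC dimension at most $d$, fixed independently of the training set.

(iii) For every $D$, and whatever happened in earlier calls, the returned hypothesis satisfies $\sum_iD(i)y_ih(x_i)\ge2\gamma$ with probability at least $1-\delta$.

We compare bounds under the condition $d\le W$. This holds whenever $W$ also bounds the learner's running time, since a hypothesis is then described by at most $W$ bits.

The quantum boosters of [AM20, IW23, ACNW25] successively lowered the exponent of $1/\gamma$ to the classical value $4$. That value has a simple source: there are about $\gamma^{-2}$ rounds, and the weight of one example depends on about $\gamma^{-2}$ hypotheses. To our knowledge, it has remained open whether a quantum booster can go below it, and what the optimal cost is.

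**Main contribution.** We answer both questions. Theorem 5.2 gives a booster with exponent $3$. Theorem 5.3 matches its cost in all four parameters and also gives the tight classical bound.

*Table 1: Summary of results. Upper bounds omit logarithmic factors. Lower bounds assume $W=\tilde\Omega(\gamma^{-2})$ and $d=\Omega(\log\frac1{\epsilon\gamma})$.*

| Model | Reference | Cost |
|---|---|---|
| Classical | AdaBoost [FS97] | $W/\gamma^2+d/(\epsilon\gamma^4)$ |
| Classical | **Theorem 5.3** | $\Omega(W/\gamma^2+d/(\epsilon\gamma^4))$ |
| Quantum | [AM20], constant $\epsilon$ | $\sqrt d\cdot\mathrm{poly}(W,1/\gamma)$ |
| Quantum | [IW23], constant $\epsilon$ | $W/\gamma^4+\sqrt d/\gamma^5$ |
| Quantum | [ACNW25] | $W/(\sqrt\epsilon\gamma^4)$ |
| Quantum | **Theorem 5.2** | $W/\gamma^2+d/(\sqrt\epsilon\gamma^3)$ |
| Quantum | **Theorem 5.3** | $\Omega(W/\gamma^2+d/(\sqrt\epsilon\gamma^3))$ |

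The condition on $W$ is mild, since $\Omega(\gamma^{-2})$ examples are needed even to test whether a hypothesis has advantage $\gamma$. The weak learner in our lower bounds keeps memory between calls, which Assumption 1 permits.

**Techniques.** The weights of the training set are never stored. They are recomputed on demand from margins, and a quantum computer can estimate a margin with $\tilde O(1/\gamma)$ queries if it can address the hypotheses in superposition. Separate oracles do not provide such addressing. When many estimations run side by side, however, their requests spread evenly over the hypotheses, and a sorting network can route them to a fixed schedule of oracle calls.

We use this to draw a pool of $\tilde O(d/\gamma^2)$ difficult examples, and then boost on the pool. Recomputing all its margins every $1/\gamma$ rounds would still cost $d/\gamma^4$. Instead, we assemble them from estimates over dyadic time intervals, each with Gaussian noise of constant variance.

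This noise is much larger than $\gamma$, and the weak learner can adapt to it. However, an estimate that covers $t$ rounds is used for only $t$ further rounds. During that time, a class of small VC dimension can exploit the noise by much less than the progress those rounds make.

For the lower bounds, we construct a weak learner that reveals little about a hidden region until the booster has found $\Omega(d/\gamma^2)$ points inside it.

**Applications.** The algorithm also works with classical weak learners, which simply measure their examples. For $d=W$ and small constant $\epsilon$, the optimal cost is $\tilde\Theta(W/\gamma^3)$ quantumly and $\tilde\Theta(W/\gamma^4)$ classically. For the usual sample size $W=\Theta(d/\gamma^2)$ of empirical risk minimization and $\epsilon\ge\gamma^2$, our cost is $\tilde O(W/\gamma^2)$, the cost of the unavoidable calls alone. Classical boosters need a factor $\Omega(1/\epsilon)$ more.

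## 2 Related Work

Quantum examples were introduced in [BJ99]. Arunachalam and Maity [AM20] gave a quantum version of AdaBoost, and Izdebski and de Wolf [IW23] improved on it using smooth boosting. The closest work is QuantumBoost, by Abbas, Chen, Nguyen and de Wolf [ACNW25]. We adopt their idea of making plain multiplicative updates and restoring smoothness only occasionally. Logistic weights appear in FilterBoost [BS07], and nesting one booster inside another goes back to Freund [Fre95].

Recomputing weights on demand and estimating inner products quantumly is an established method in quantum online learning; see, for example, [LQRW24]. Polynomial transformations of averages are used to sample multiplicative weights in zero-sum games [AG19, BGJ+23], where the whole matrix can be addressed coherently. We use the Chebyshev construction of [CKS17] and the sorting-network lookups of [BBG+13]. The dyadic arrangement of noisy sums is the tree mechanism of differential privacy [DNPR10, CSS11].

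Weak learners built from random hypotheses are standard in lower bounds for boosting [Fre95, LR22, KL24]. Those bounds concern calls, samples or parallel rounds, whereas ours concerns evaluations of hypotheses. Chen and de Wolf [CW23] hide a set through small biases to prove quantum lower bounds for regression. Our proof also uses rejection sampling from a random list [HJMR10] and a form of the recording method [Zha19, HM23].

## 3 Preliminaries

**Notations.** Let $\sigma(u)=1/(1+e^{-u})$ and $\phi(u)=\ln(1+e^u)$. Scalar functions act on vectors entrywise, and $\operatorname{avg}$ denotes the mean of a vector's entries. The *margin* of a list $\mathcal L=(h_1,\dots,h_R)$ on example $i$ is
$$v_{\mathcal L}(i)=\gamma\sum_{s=1}^Ry_ih_s(x_i).$$
The notation $\tilde O$ hides powers of $\log(Wd/(\epsilon\gamma))$. Throughout, $\epsilon,\gamma\le1/2$.

**Quantum computational model.** Cost counts elementary gates, classical operations and oracle queries, plus $W$ per call. As is customary, we treat arithmetic, real sampling and single-qubit rotations as exact; $\tilde O(1)$ bits of precision suffice.

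**Standard tools.** We use the following results.

**Fact 1** ([Tre13, Chapters 4 and 8]). Let $g=\sum_jc_jT_j$ be analytic and bounded by $M$ in the Bernstein ellipse with parameter $\rho>1$, where $T_j$ is the $j$-th Chebyshev polynomial. Then $|c_j|\le2M\rho^{-j}$. Its degree-$q$ Chebyshev interpolant has uniform error at most $2\sum_{j>q}|c_j|$ on $[-1,1]$, and the interpolant's coefficients have $\ell_1$-norm at most $\sum_j|c_j|$.

**Fact 2** ([BBHT98]). Suppose a circuit accepts with probability in $[a,1/2]$. Amplitude amplification with a uniformly random number of iterations below $\lceil a^{-1/2}\rceil$ accepts with probability at least $1/4$. The state conditioned on acceptance is unchanged.

**Fact 3** ([Vap98]). A class of VC dimension $d$ has growth function at most $(n+1)^d$. For a family of sets with growth function $\Pi$ and $n$ independent samples, the probability that some set has measure above $2\kappa$ and empirical measure at most $\kappa$ is at most $4\Pi(2n)e^{-n\kappa/8}$.

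**Fact 4** ([LT91, Theorem 4.12]). Let $\varsigma_i$ be independent uniform signs, let $\psi_i$ be $1$-Lipschitz with $\psi_i(0)=0$, and let $V\subset\mathbb R^n$ be bounded. Then
$$\mathbb E\sup_{u\in V}\Big|\sum_i\varsigma_i\psi_i(u_i)\Big|\le2\,\mathbb E\sup_{u\in V}\Big|\sum_i\varsigma_iu_i\Big|.$$

## 4 Quantum Algorithm

For a sufficiently large absolute constant $C_0$, set
$$\Lambda=\Big\lceil C_0\ln\frac{Wd}{\epsilon\gamma}\Big\rceil,\qquad \zeta=e^{-\Lambda},\qquad \kappa=\frac1{3\Lambda},\qquad b=\Big\lceil\log_2\frac{11}\epsilon\Big\rceil,$$
$$L=\lfloor1/\gamma\rfloor,\qquad E=\lceil144\Lambda^2/\gamma\rceil,\qquad T=EL,\qquad n=dE^2\Lambda^6.$$
Thus $T=\tilde O(\gamma^{-2})$ and $T\le n=\tilde O(d/\gamma^2)$. All lists below have length at most $T$. We take $C_0$ large enough that $2b\le\Lambda$ and that the total number of operations is at most $e^{\Lambda/4}$.

### 4.1 Quantum input and output model

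**Data Input 1.** The training set is accessed through $O_S|i\rangle|0\rangle=|i\rangle|x_i,y_i\rangle$ and its inverse. Each returned hypothesis $h$ comes with its own oracle $O_h$, which adds the bit representing $h(x)$ to an answer qubit.

To make a call, the booster hands over $W$ index registers, and each is extended by $O_S$. For a nonnegative vector $\omega$, write $|\omega\rangle=\sum_i\sqrt{\omega(i)/\|\omega\|_1}\,|i\rangle$. Assumption 1(iii) applies when the registers hold $|D\rangle^{\otimes W}$. A classical booster supplies independent samples from $D$ instead.

Our output consists of $2b$ lists of hypotheses, called *committees*. Each committee votes by majority, and the classifier is the majority of these votes.

### 4.2 Quantum subroutines

To a list of length $R$ we attach an *address register* with $3R$ values and uniform state $|u\rangle$. An *addressed query* multiplies $|i\rangle|s\rangle$ by $y_ih_s(x_i)$ for $s\le R$, by $+1$ for $R<s\le2R$, and by $-1$ otherwise.

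An *admissible circuit* starts with an index register in any pure state, address registers in state $|u\rangle$, and work qubits in state $|0\rangle$. It may apply any gates to the work qubits. Its other operations, which may be controlled by work qubits, are addressed queries, reflections of an address register about $|u\rangle$, and the reflection about the initial state.

The proofs of the next four lemmas are in Appendix A.

**Lemma 4.1 (Batching).** Consider $k$ admissible circuits on separate registers, each with at most $g$ gates. Suppose they make addressed queries to the same sequence of $q$ lists, each of length at most $R$. They can be run together under Data Input 1 with error at most $q\zeta$ and cost $\tilde O(kg+q(k+R))$.

**Lemma 4.2 (Margin filter).** Let $\mathcal L$ have length $R$, and put $B=3\gamma R$.

(i) Let $F$ be analytic with $|F|\le10$ on $\{|\mathrm{Re}\,z|\le B+1,\ |\mathrm{Im}\,z|\le1\}$. Suppose $F$ is real on $[-B,B]$, with at most two monotone pieces. There is an admissible circuit whose accepting branch multiplies $|i\rangle$ by $P(v_{\mathcal L}(i))/\Lambda$ and leaves the other registers in a fixed state, where $|P-F|\le\zeta$ on $[-B,B]$.

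(ii) For every $c$, there is an admissible *threshold test* that flags $i$ if $v_{\mathcal L}(i)\le c-1$ and does not flag it if $v_{\mathcal L}(i)\ge c+1$. It errs with probability at most $\zeta$.

Both circuits use $\tilde O(B+1)$ gates and addressed queries.

**Lemma 4.3 (Gaussian margins).** Given $n$ indices and a list of length $R$, one can sample the vector of their margins plus a standard Gaussian vector. The total variation error is $\tilde O((n+R)\zeta)$ and the cost is $\tilde O((n+R)(\gamma R+1))$.

**Lemma 4.4 (Preparing examples).** Let $\omega\ge0$ be given explicitly, with at most $n$ nonzero entries.

(i) One can prepare $k$ copies of $|\omega\rangle$ at cost $\tilde O(n+k)$.

(ii) Let $\mathcal L$ have length at most $L$. From $W\Lambda^4$ copies of $|\omega\rangle$, one can prepare $W$ copies of $|\omega e^{-v_{\mathcal L}}\rangle$ with error $\tilde O(W\zeta)$ and cost $\tilde O(W+L)$.

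### 4.3 Quantum algorithm for boosting

Algorithm 1 trains one committee on a pool of $n$ examples. Its vectors are indexed by pool positions. When a training index occurs several times in the pool, its weights are added to form a distribution on the training set.

> **Algorithm 1: Training a committee**
>
> For epochs $r=0,\dots,E-1$, let $v_r\in\mathbb R^n$ denote the margins of all hypotheses received so far in this run. This vector is never computed.
>
> 1. For $l=\Lambda-1,\dots,0$ such that $2^l$ divides $r$, put $a=r/2^l$ and store
> $$s_{l,a}=\begin{cases}v_r-v_{r-2^l}+\xi_{l,a},&a\text{ odd},\\ \xi_{l,a},&a\text{ even}.\end{cases}$$
> Here $\xi_{l,a}$ is a fresh standard Gaussian vector. Use Lemma 4.3 in the odd case.
> 2. Compute $\tilde v_r=\sum_{l<\Lambda}s_{l,\lfloor r/2^l\rfloor}$ and $\omega_r=\sigma(2\Lambda-\tilde v_r)$.
> 3. If $\operatorname{avg}\omega_r\le\kappa/2$, return the hypotheses received so far.
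> 4. Prepare $LW\Lambda^4$ copies of $|\omega_r\rangle$ using Lemma 4.4(i).
> 5. Make $L$ successive calls. For each, use Lemma 4.4(ii) to supply examples with weights $\omega_re^{-v_{\mathcal L}}$, where $\mathcal L$ lists the hypotheses received in the current epoch.
>
> If no epoch returns, report failure.

Algorithm 2 chooses the pools. It favors examples on which earlier committees have small margin.

> **Algorithm 2: Quantum boosting**
>
> For $j=0,\dots,2b-1$:
>
> 1. Define the following circuit. On a uniform superposition of training indices, run a threshold test with $c=\Lambda/2$ for each of the first $j$ committees, using separate ancillas. If $t$ tests raise a flag, accept with probability $2^{\min(t,b)-b-1}$.
> 2. Run $8n$ independently amplified copies of this circuit, using Fact 2 and Lemma 4.1. Measure the indices of the first $n$ accepting copies to form a pool.
> 3. Obtain committee $j+1$ by running Algorithm 1 on this pool.
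>
> Output the majority of the $2b$ committees.

## 5 Convergence and Complexity Analysis

The proofs for this section are in Appendix B.

### 5.1 Convergence with noisy margins

The first theorem shows that the noise in Algorithm 1 does not prevent convergence.

**Theorem 5.1.** Suppose Assumption 1 holds with $\delta\le\gamma^2/\Lambda^4$. On any pool, with probability $1-O(\Lambda^{-3/2})$, Algorithm 1 returns a committee whose margin exceeds $\Lambda$ on all but a $\kappa$ fraction of the pool. Its cost is $\tilde O(W/\gamma^2+d/\gamma^3)$.

### 5.2 Cost of the quantum booster

**Theorem 5.2.** Suppose Assumption 1 holds with $\delta\le\gamma^2/\Lambda^4$. For a suitable $m=\tilde O(d/(\epsilon\gamma^2))$, Algorithm 2 outputs a classifier with error at most $\epsilon$ with probability at least $2/3$. It makes $\tilde O(1/\gamma^2)$ calls and has total cost
$$\tilde O\!\left(\frac W{\gamma^2}+\frac d{\sqrt\epsilon\,\gamma^3}\right).$$

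For $d\le W$, this improves the bound of [ACNW25] by a factor of at least $1/\gamma$, up to logarithms.

### 5.3 Matching lower bounds

**Theorem 5.3.** There are absolute constants $c,C>0$ such that the following holds. Let $\epsilon,\gamma\le c$ and $\delta\in(0,1)$, and suppose
$$W\ge\frac C{\gamma^2}\ln\frac1{\epsilon\gamma\delta},\qquad C\ln\frac1{\epsilon\gamma}\le d\le W.$$
For every training-set size, a black-box booster has worst-case cost
$$\Omega\!\left(\frac W{\gamma^2}+\frac d{\sqrt\epsilon\,\gamma^3}\right)\text{ if it is quantum},\qquad \Omega\!\left(\frac W{\gamma^2}+\frac d{\epsilon\gamma^4}\right)\text{ if it is classical}.$$
This remains true if only calls and hypothesis evaluations are charged, if one quantum query may address all returned hypotheses in superposition, and if the final classifier may depend on their entire truth tables.

In particular, free quantum random access memory would not improve Theorem 5.2 in this range.

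## 6 Discussion and Conclusion

We have determined the quantum and classical costs of black-box boosting up to logarithmic factors, in the range of Theorem 5.3. The calls cost $W/\gamma^2$ in both models. A quantum computer reduces the remaining work by a factor of $1/(\sqrt\epsilon\,\gamma)$.

Our lower bounds do not cover $W\ll\gamma^{-2}$. They also do not cover boosters that are correct only for weak learners without memory, which might be able to reuse examples more aggressively. On the algorithmic side, batching needs many qubits and we have not optimized the logarithmic factors. We do not know whether the same cost is possible in small quantum space, or with a single majority vote as output.

## Appendix A: Omitted Proofs in Section 4

We use parallel lookup as in [BBG+13]. Given $n'$ key–value pairs with distinct keys and $k$ requested keys, a Boolean circuit of size $\tilde O(n'+k)$ answers all requests. It sorts the pairs and requests together by key, copies each value along the run of equal keys, and sorts back. The same construction computes the rank of each request among those with the same key. These circuits can be made reversible, and their workspace uncomputed, with constant overhead.

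### A.1 Proof of Lemma 4.1

Fix an index $i$ and an address register for a list of length $R'\le R$. Let $K_i$ be the span of two states: the uniform superposition over addresses with query sign $+1$, and that over addresses with sign $-1$. This space contains $|u\rangle$. Each sign class has at least $R'$ elements, so a unit vector in $K_i$ gives any address probability at most $1/R'$.

Consider the span, over all $i$, of states with index $|i\rangle$, every address register in its space $K_i$, and arbitrary work qubits. This subspace contains the initial state, and every admissible operation preserves it. Hence, before any query, each circuit requests a given address with probability at most $1/R'$.

In the ideal execution the $k$ circuits are in a product state. Put $c=\lceil6k/R'\rceil+4\Lambda$. By the Chernoff bound, the component in which some hypothesis receives more than $c$ requests has squared norm at most $R'2^{-c}\le\zeta^2/4$.

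Reserve $c$ slots for each hypothesis. Compute the rank of each request, and use lookup to copy its index to the slot named by its address and rank. Apply $O_S$ and $O_{h_s}$ in every slot of $h_s$. Look up the answers, apply the required phases, and uncompute. The padding addresses need no oracle.

This costs $\tilde O(k+cR')=\tilde O(k+R)$ and is exact outside the overflow component. Its error on the ideal state is at most $\zeta$. Errors add over the $q$ queries. ∎

### A.2 Proof of Lemma 4.2

(i) Write $F(Bz)=\sum_jc_jT_j(z)$. The Bernstein ellipse with $\rho=1+1/B$, scaled by $B$, lies in the stated rectangle. By Fact 1, an interpolant $\sum_{j\le q}\hat c_jT_j$ of degree $q=O((B+1)\Lambda)$ has error at most $\zeta$. Its coefficients can be computed by a fast Fourier transform in time $\tilde O(q)$.

The total variation of $F$ on $[-B,B]$ is at most $40$. Integration by parts in
$$c_j=\frac2\pi\int_0^\pi F(B\cos\theta)\cos(j\theta)\,d\theta$$
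gives $|c_j|\le80/(\pi j)$ for $j\ge1$. Hence $\alpha:=\sum_j|\hat c_j|=O(\log q)$, which is at most $\Lambda$.

For a fixed index $i$, let $Z$ be the addressed query. Then $\langle u|Z|u\rangle=v_{\mathcal L}(i)/B$. The operator $G=(2|u\rangle\langle u|-I)Z$ is a rotation of $K_i$, and
$$\langle u|G^j|u\rangle=T_j(v_{\mathcal L}(i)/B).$$
Prepare $\sum_j\sqrt{|\hat c_j|/\alpha}\,|j\rangle$ in a work register, apply $\operatorname{sign}(\hat c_j)G^j$, and undo the preparation. Rotate one further qubit so that its $|0\rangle$ amplitude is $\alpha/\Lambda$. Accept if the work qubits are zero and the address register is $|u\rangle$; the latter condition is tested by a controlled reflection. The accepting amplitude is $\Lambda^{-1}\sum_j\hat c_jT_j(v_{\mathcal L}(i)/B)$, as required.

(ii) Apply (i) with $F(z)=\sigma(z-c)$, which has modulus at most $1$ for $|\mathrm{Im}\,z|\le1$. The acceptance probability is below $0.1/\Lambda^2$ in the first case and above $0.5/\Lambda^2$ in the second. Repeat $\Lambda^6$ times with fresh ancillas, and flag if the accepting fraction is below $0.3/\Lambda^2$. Hoeffding's inequality bounds the error by $\zeta$. ∎

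### A.3 Proof of Lemma 4.3

Consider one index, with margin $v$. A threshold test at the midpoint of an interval of length $t$ containing $v$ gives an interval of length at most $t/2+1$ containing $v$. Thus $\tilde O(1)$ tests give $\hat v$ with $|\hat v-v|\le3$.

Next, propose $c$ uniformly from $[\hat v-\Lambda,\hat v+\Lambda]$, and run Lemma 4.2(i) with $F(z)=e^{-(z-c)^2/4}$. The proposal is accepted with probability
$$\Lambda^{-2}\big(e^{-(v-c)^2/2}+O(\zeta)\big).$$
An accepted proposal is therefore within $O(\Lambda\zeta)$ of $N(v,1)$ in total variation. Each trial succeeds with probability $\Omega(\Lambda^{-3})$, so $\Lambda^5$ trials suffice except with probability $\zeta$. Run each of these $\tilde O(1)$ steps for all $n$ indices together, using Lemma 4.1. ∎

### A.4 Proof of Lemma 4.4

(i) Generate the bits of the index one at a time. At each level, at most $n$ prefixes have positive weight. Tabulate the rotation angle that gives the conditional distribution of the next bit for each such prefix. All $k$ registers look up their angles in parallel, rotate, and undo the lookup. There are $\lceil\log_2m\rceil=\tilde O(1)$ levels.

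(ii) An empty list needs no work. Otherwise $B\le3$, so Lemma 4.2(i) applies to $F(z)=e^{-z/2}$. Since $|v_{\mathcal L}|\le1$, each copy is accepted with probability at least $1/(3\Lambda^2)$. An accepted copy is within $O(\zeta)$ of the desired state. Run all copies using Lemma 4.1. By the Chernoff bound, at least $W$ are accepted except with probability $\zeta$. ∎

## Appendix B: Omitted Proofs in Section 5

The errors in Lemmas 4.1, 4.3 and 4.4 sum to $e^{-\Omega(\Lambda)}$ over the whole execution. In B.1 and B.2 we therefore treat these three subroutines as exact.

### B.1 Proof of Theorem 5.1

The increments in $\tilde v_r$ telescope along the binary expansion of $r$, so
$$\tilde v_r=v_r+e_r,\qquad e_r=\sum_{l<\Lambda}\xi_{l,\lfloor r/2^l\rfloor}.$$
Each entry of $e_r$ has law $N(0,\Lambda)$. Except with probability $2nEe^{-\Lambda/2}+T\delta=O(\Lambda^{-2})$, all these entries have magnitude at most $\Lambda$ and all calls succeed. Call this event $\mathcal G$.

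Suppose the algorithm returns in epoch $r$ and $\mathcal G$ holds. Every position with $v_r\le\Lambda$ then has $\omega_r\ge1/2$, so at most a $\kappa$ fraction of positions are of this kind. It remains to show that the algorithm returns. We use the potential
$$\Phi(v,e)=\operatorname{avg}\phi(2\Lambda-v-e)\ge0.$$

**Progress within an epoch.** A successful call multiplies the total weight by at most $\cosh\gamma-2\gamma\sinh\gamma\le1-\gamma^2$. Over an epoch, the factor is at most $(1-\gamma^2)^L\le1-\gamma/4$. For all real $z$ and $t$,
$$\phi(z-t)-\phi(z)=\ln\big(1+\sigma(z)(e^{-t}-1)\big)\le\sigma(z)(e^{-t}-1).$$
On $\mathcal G$, an epoch that does not return therefore satisfies
$$\Phi(v_{r+1},e_r)-\Phi(v_r,e_r)\le-\frac\gamma4\operatorname{avg}\omega_r\le-\frac{\kappa\gamma}8.\tag{1}$$

**The effect of one noise vector.** Put $\phi_0=\phi$ and $\phi_{l+1}(z)=\mathbb E_{\xi\sim N(0,1)}\phi_l(z-\xi)$. All these functions are $1$-Lipschitz. Let $V\subset\mathbb R^n$ be the convex hull of $0$ and the pool vectors $(y_ih(x_i))_i$ for $h\in\mathcal H$. Since $\gamma L\le1$,
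$$v_r-v_{a2^l}\in2^lV\qquad\text{for }a2^l\le r\le(a+1)2^l.\tag{2}$$

Condition on the history just before $\xi_{l,a}$ is drawn. The vector
$$z=2\Lambda-v_{a2^l}-\sum_{l'>l}\xi_{l',\lfloor a2^l/2^{l'}\rfloor}$$
is then fixed. Define
$$Z_{l,a}=\sup_{u\in2^lV}\Big|\operatorname{avg}\big[\phi_l(z-u-\xi_{l,a})-\phi_{l+1}(z-u)\big]\Big|,$$
and set $Z_{l,a}=0$ if $\xi_{l,a}$ is never drawn.

For fixed $u$, the summands are independent and centered. Symmetrization with independent signs $\varsigma$ gives
$$\mathbb EZ_{l,a}\le2\,\mathbb E\sup_{u\in2^lV}\Big|\operatorname{avg}\varsigma\big[\phi_l(z-u-\xi_{l,a})-\phi_l(z)\big]\Big|.$$
Add and subtract $\phi_l(z-\xi_{l,a})$ inside the bracket. The part independent of $u$ contributes at most $2/\sqrt n$, by the Lipschitz property. Apply Fact 4 to the other part, conditionally on $\xi_{l,a}$. This yields
$$\mathbb EZ_{l,a}\le\frac2{\sqrt n}+4\cdot2^l\,\mathbb E\sup_{u\in V}|\operatorname{avg}\varsigma u|=O\!\left(2^l\sqrt{\frac{d\Lambda}n}\right).\tag{3}$$
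The last step is the subgaussian maximal inequality, applied to the at most $(n+1)^d$ nonzero extreme points of $V$.

**The total effect of replacing noise.** Fix $r\ge1$, and let $2^j$ be the largest power of two dividing $r$. The vectors $e_{r-1}$ and $e_r$ have the same terms at levels above $j$. Let $e$ be either vector, and let $e^{\ge l}$ be the sum of its terms at levels $l$ and above. Then
$$\Phi(v_r,e)-\operatorname{avg}\phi_{j+1}(2\Lambda-v_r-e^{\ge j+1})=\sum_{l=0}^j\operatorname{avg}\big[\phi_l(2\Lambda-v_r-e^{\ge l})-\phi_{l+1}(2\Lambda-v_r-e^{\ge l+1})\big].$$
The subtracted term on the left is the same for both choices of $e$. By (2), the $l$-th summand has magnitude at most $Z_{l,r/2^l-1}$ when $e=e_{r-1}$, and at most $Z_{l,r/2^l}$ when $e=e_r$.

Let $\Delta$ be the sum of $|\Phi(v_r,e_r)-\Phi(v_r,e_{r-1})|$ over the epochs $r\ge1$ that are reached. Level $l$ contributes to at most $E/2^l$ of them. By (3),
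$$\mathbb E\Delta=O\big(\Lambda E\sqrt{d\Lambda/n}\big)=O(\Lambda^{-3/2}).$$
Hence $\Delta\le1$ except with probability $O(\Lambda^{-3/2})$.

On $\mathcal G$ we have $\Phi(v_0,e_0)\le3\Lambda+1$. If also $\Delta\le1$ and no epoch returns, then (1) gives
$$0\le\Phi(v_E,e_{E-1})\le3\Lambda+2-E\kappa\gamma/8\le2-3\Lambda<0,$$
a contradiction.

**Cost.** At level $l$ there are at most $E/2^l$ uses of Lemma 4.3. Each involves $2^lL\le n$ hypotheses and costs $\tilde O(n2^l)$. Steps 1–3 thus cost $\tilde O(nE)$ in total. Step 4 costs $\tilde O(E(n+LW))$ in total, and step 5 costs $\tilde O(T(W+L))$. The sum is $\tilde O(W/\gamma^2+d/\gamma^3)$. ∎

### B.2 Proof of Theorem 5.2

Let $\lambda_j(i)$ be the probability that the test for committee $j$ flags $i$. Given $i$, the tests are independent. Let $t_j(i)$ be the number of flags among the first $j$ tests, and put
$$w_j(i)=\mathbb E\,2^{\min(t_j(i),b)}.$$
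Then $w_0=1$ and $w_{j+1}\le w_j(1+\lambda_{j+1})$.

The circuit in iteration $j$ accepts with probability in $[2^{-b-1},1/2]$. By Fact 2 and the Chernoff bound, at least $n$ amplified copies accept except with probability $e^{-\Omega(n)}$. Their indices are independent samples from $D_j\propto w_j$.

The sets $\{i:v_{\mathcal L}(i)\le\Lambda\}$, for lists of at most $T$ members of $\mathcal H$, have growth function at most $(T+1)(2n+1)^{dT}$ on $2n$ points. By Theorem 5.1 and Fact 3, committee $j+1$ has margin at most $\Lambda$ on a set of $D_j$-measure at most $2\kappa$, except with probability $O(\Lambda^{-3/2})$.

With probability $1-O(\Lambda^{-1/2})$ this holds in all $2b\le\Lambda$ iterations. In that case $\mathbb E_{D_j}\lambda_{j+1}\le2\kappa+\zeta\le1/\Lambda$ for every $j$, so
$$\frac1m\sum_iw_{2b}(i)\le(1+1/\Lambda)^{2b}\le e.$$
If the final classifier errs on $i$, at least $b$ committees have nonpositive margin there. Hence $w_{2b}(i)\ge(1-b\zeta)2^b\ge2^{b-1}$. The training error is therefore at most $2e\,2^{-b}\le\epsilon/2$.

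The possible output classifiers have growth function at most $((T+1)(2m+1)^{dT})^{2b}$ on $2m$ points. For a suitable $m=\tilde O(dT/\epsilon)$, Fact 3 bounds the true error by $\epsilon$ except with probability $0.01$. The overall failure probability is below $1/3$ for large $C_0$.

Each amplified circuit uses $\tilde O(2^{b/2}\gamma T)=\tilde O(1/(\sqrt\epsilon\gamma))$ gates and addressed queries. Copies that use fewer amplification steps switch off their remaining operations, so all copies share one schedule. By Lemma 4.1, a pool costs
$$\tilde O\!\left(\frac{n+T}{\sqrt\epsilon\,\gamma}\right)=\tilde O\!\left(\frac d{\sqrt\epsilon\,\gamma^3}\right).$$
Add the cost in Theorem 5.1 and multiply by $2b$. ∎

### B.3 A search lemma

**Lemma B.1.** Let $p,\beta\in(0,1/2]$. Place each point of a finite set $X$ in $X_0$ independently with probability $p$. Given $X_0$, let $M$ be a matrix of independent signs with rows indexed by $X$. Its entries have mean $0$ in rows of $X_0$ and mean $\beta$ elsewhere. Suppose an algorithm makes at most $Q$ queries to $M$ and at most $q$ membership queries to $X_0$.

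(i) If it is quantum and outputs a set $A$ of size at most $k$, then
$$\mathbb E|A\cap X_0|\le2pk+4\sqrt p\,(\beta Q+q).$$

(ii) If it is classical, the expected number of distinct points of $X_0$ on which it makes a membership query is at most $4p(\beta^2Q+q)$.

*Proof.* (i) Purify the input. Each point $x$ has a membership qubit in state $|\pi\rangle=\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$. Given its value $a$, every entry qubit of row $x$ is in state $V_a|0\rangle$. Here $V_1$ is the rotation by $\pi/4$ and $V_0$ is the rotation by $\frac12\arccos\beta$, so $\|V_1-V_0\|\le\beta$.

Conjugate the whole computation by these controlled rotations. The initial input state becomes $|\pi\rangle^{\otimes X}|0\rangle$. The algorithm's own operations and the membership observables are unchanged.

On the branch that queries a location in row $x$, a query has the form
$$U=I\otimes U_0+|1\rangle\langle1|_x\otimes(U_1-U_0).$$
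For an entry query, $U_a=V_a^\dagger OV_a$, where $O$ reads the entry qubit. Thus $\|U_1-U_0\|\le2\beta$. For a membership query, $\|U_1-U_0\|\le2$.

Let $\mathcal N=\sum_x(I-|\pi\rangle\langle\pi|)_x$. The commutator of $|\pi\rangle\langle\pi|$ and $|1\rangle\langle1|$ has norm $\sqrt{p(1-p)}$. Therefore
$$\|[\mathcal N,U]\|\le\sqrt p\,\|U_1-U_0\|,$$
and the resulting bounds also hold for the direct sum over query locations. The expectation of $\mathcal N$ starts at zero. Operations on the algorithm's registers, including measurements averaged over outcomes, do not change it. At the end it is at most $2\sqrt p(\beta Q+q)$.

Finally, $|1\rangle\langle1|\preceq2pI+2(I-|\pi\rangle\langle\pi|)$. Hence $\sum_{x\in A}|1\rangle\langle1|_x\preceq2pkI+2\mathcal N$ for each possible output $A$, which proves (i).

(ii) Fix $x$, and stop the algorithm just before its first membership query to $x$. Let $\mathcal E_x$ be the event that it is stopped, and let $n_x$ count the entries of row $x$ that it has read. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the stopped transcript given $x\notin X_0$ and $x\in X_0$, respectively.

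The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\beta^2\mathbb E_0n_x$. Since $(\sqrt{\mathbb P_1(\mathcal E_x)}-\sqrt{\mathbb P_0(\mathcal E_x)})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$,
$$\mathbb P_1(\mathcal E_x)\le2\mathbb P_0(\mathcal E_x)+2\beta^2\mathbb E_0n_x\le4\Pr(\mathcal E_x)+4\beta^2\mathbb En_x.$$
The last step uses $\Pr(x\notin X_0)\ge1/2$. Multiply by $p$ and sum over $x$. ∎

### B.4 Proof of Theorem 5.3

We may assume that $W$ is even, by ignoring one example and lowering $d$ by one if necessary. Let $Q$ be the booster's worst-case cost, and set
$$\beta=6\gamma,\quad p=6\epsilon,\quad K=\Big\lfloor\frac1{6\beta^2}\Big\rfloor,\quad k=\Big\lfloor\frac{Kd}{32}\Big\rfloor,\quad \bar r=\Big\lceil\frac1{\epsilon\gamma^4}\Big\rceil,\quad \ell=\lceil32\ln(200(8k+\bar r))\rceil.$$
Then $k=\Theta(d/\gamma^2)$. The hypotheses of the theorem ensure $\ell\le\gamma^2W$ and $\ell e^{-\gamma^2W/4}\le\delta$. If $Q>\bar rW$, both bounds already hold. We may thus assume that the booster makes at most $Q/W\le\bar r$ calls.

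Take the uniform distribution on a sufficiently large finite domain $X$. Choose $f$ uniformly at random, and choose $X_0$ independently as in Lemma B.1. For $A\subseteq X_0$, let $P_A$ be the law of a function $h$ for which the signs $f(x)h(x)$ are independent, with mean $0$ on $X_0\setminus A$ and mean $\beta$ elsewhere.

**Step 1: an ideal learner.** The learner keeps a set $A\subseteq X_0$, initially empty. It answers each call as follows.

1. Measure the examples and permute them uniformly. Reserve the second half as a *check sample*.
2. Scan the first half in blocks of length $\ell$. A point in $X_0\setminus A$ is a *hit* and is added to $A$ immediately. Stop when $|A|=k$, when a completed block has fewer than $\ell/8$ hits, or when no full block remains.
3. If the scan stops at a block with fewer than $\ell/8$ hits and $|A|<k$, the call is *ordinary*. Otherwise it is *informative*.
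4. Draw $\ell$ independent candidates, from $P_A$ for an ordinary call and from $P_{X_0}$ for an informative one. Return the first whose mean value of $fh$ on the check sample is at least $3\gamma$. If there is none, return $f$.

An informative call either ends with $|A|=k$ or adds at least $\lfloor W/(2\ell)\rfloor\ell/8\ge W/32$ points to $A$. Since $d\le W$,
$$\text{after $K$ informative calls, }|A|=k.\tag{4}$$

**Step 2: a learner satisfying Assumption 1.** We now draw the candidates from lists fixed in advance. The likelihood ratio of $P_A$ to $P_\emptyset$ is
$$\varrho(h)=\prod_{x\in A}(1+\beta f(x)h(x)),\qquad\text{and}\qquad\mathbb E_{P_A}\varrho\le e^{k\beta^2}.$$
Put $\tau=1/(200\bar r\ell)$, $\Gamma=e^{k\beta^2}/\tau$ and $N=\lceil2\Gamma\ln(1/\tau)\rceil$. For each of the $\bar r\ell$ possible candidates, draw one function from $P_{X_0}$ and a list of $N$ functions from $P_\emptyset$.

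An informative call uses the single function. An ordinary call goes through the list, accepts $h$ with probability $\mathbf 1[\varrho(h)\le\Gamma]\,\varrho(h)/\Gamma$, and uses the first accepted function. It uses $f$ if none is accepted. After $\bar r$ calls the learner always returns $f$.

By Markov's inequality, $P_A(\varrho>\Gamma)\le\tau$. The whole list is rejected with probability at most $\tau$. Each candidate is thus within $2\tau$ of its ideal conditional law, and the whole interaction is within $0.01$ of the ideal one in total variation.

Now fix $f$, $X_0$ and all the lists. The possible outputs form a class of size at most $\bar r\ell(N+1)+1$. Its VC dimension is at most $2k\beta^2+O(\log(\bar r\ell))\le d$.

If the examples come from a distribution $D$, the check sample is independent of the candidates. By Hoeffding's inequality, the probability that some candidate with $\mathbb E_Dfh<2\gamma$ passes is at most $\ell e^{-\gamma^2W/4}\le\delta$. Every such fixed learner therefore satisfies Assumption 1.

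It follows that the booster succeeds against the ideal learner with probability at least $2/3-0.01$. From now on we consider only that learner.

**Step 3: the learner rarely falls back on $f$.** An ordinary call is *bad* if, after the scan, more than half of the check sample lies in $X_0\setminus A$. In a bad call, more than $W/4$ unread positions were potential hits at every step of the scan. The permutation is uniform, so each step had conditional hit probability above $1/4$, whatever examples the booster supplied.

By the Azuma–Hoeffding inequality, the probability that a given block has these conditional hit probabilities and fewer than $\ell/8$ hits is at most $e^{-\ell/32}$. At most $8k+\bar r$ blocks are started. Hence a bad call occurs with probability at most $0.005$.

In a call that is not bad, each candidate's check statistic has expectation at least $\beta/2=3\gamma$. Let $Y$ be this statistic minus its expectation. It is a weighted sum of independent centered signs, each of kurtosis at most $(1+3\beta^2)/(1-\beta^2)\le3$. Thus $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Hölder and Cauchy–Schwarz inequalities give
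$$\sqrt{\mathbb EY^2/3}\le\mathbb E|Y|=2\,\mathbb E\max(Y,0)\le2\sqrt{\mathbb EY^2\,\Pr(Y>0)}.$$
Each candidate therefore passes with probability at least $1/12$.

The probability that some call that is not bad falls back on $f$ is at most $\bar re^{-\ell/12}\le0.005$. Moreover, the expected number of candidates tested in such calls is at most $12Q/W$. By Markov's inequality, it exceeds $1200Q/W$ with probability at most $0.01$.

**Step 4: success requires more than $K$ informative calls.** Let $S$ be the set of training points. Candidates are selected using only their values on $S$, and $A\subseteq S$. We may therefore draw in advance the values outside $S$ of the successive ordinary responses and of the successive informative responses.

Halt the interaction, with an arbitrary output, before it makes a $(K+1)$-st informative call or falls back on $f$. Condition on $S$, $X_0$, all data on $S$, all ordinary responses outside $S$, and the first $K$ informative responses outside $S$. The labels outside $S$ are then independent of each other and of the output.

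For $x\in X_0\setminus S$, the only evidence about $f(x)$ consists of $K$ independent signs of mean $\beta f(x)$. The two possible laws of these signs have divergence at most $3K\beta^2\le1/2$. By Pinsker's inequality, the Bayes error averaged over the signs is at least $1/4$.

Apply Hoeffding's inequality first to the independent pointwise Bayes errors, and then to the conditionally independent mistakes. For large enough $|X|$, the halted interaction has error at least $p/5>\epsilon$ with probability at least $0.99$.

Combining Steps 2–4, with probability at least $2/3-0.04>1/2$, there are more than $K$ informative calls and at most $1200Q/W$ tested candidates. In particular,
$$Q\ge KW=\Omega(W/\gamma^2).\tag{5}$$

**Step 5: reduction to search.** We simulate the ideal interaction with the oracles of Lemma B.1. The simulator draws $f$, the training set and all informative candidates itself. For each ordinary candidate it takes a fresh column $s$ of $M$. It sets $h(x)=f(x)M_{x,s}$ outside the current set $A$ and uses its own biased coins on $A$. This candidate has law $P_A$.

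A query by the booster costs at most two queries to $M$, even if it addresses all returned hypotheses in superposition. Testing a candidate costs at most $W/2$ queries. The simulator stops if it would test more than $1200Q/W$ candidates, so it makes at most $602Q$ queries to $M$.

The scans use membership queries. Every block except the last one of a call has at least $\ell/8$ hits. The number of membership queries is therefore at most
$$8k+\ell Q/W\le8k+\gamma^2Q.$$
The simulator outputs $A\subseteq X_0$. By (4) and Step 4, $\mathbb E|A|\ge k/2$.

For a quantum booster, Lemma B.1(i) gives
$$k/2\le2pk+4\sqrt p\,\big(602\beta Q+8k+\gamma^2Q\big).$$
For small enough $c$ we have $2p+32\sqrt p\le1/4$. Hence $Q=\Omega(k/(\sqrt p\,\gamma))=\Omega(d/(\sqrt\epsilon\gamma^3))$.

For a classical booster, every point of $A$ was found by a membership query, so Lemma B.1(ii) gives
$$k/2\le4p\big(602\beta^2Q+8k+\gamma^2Q\big).$$
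Hence $Q=\Omega(k/(p\gamma^2))=\Omega(d/(\epsilon\gamma^4))$. Together with (5), these are the two claimed bounds. ∎
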